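\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\e}{\varepsilon}
\newcommand{\A}{\mathcal A}
\newcommand{\E}{\mathcal E}
\newcommand{\kk}{\mathsf k}
\newcommand{\bb}{\mathfrak b}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}
\title{Shear flows and the loss of controllability of an artificial advection-diffusion problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider an advection-diffusion equation in a strip, with Halpern's artificial boundary conditions and a control on one whole side. For a uniform flow, this system is known to be null controllable in large time, at a cost which is exponentially small as the viscosity vanishes. We show that in dimension $n\ge2$ there are analytic shear flows, arbitrarily close to the uniform one in $\mathcal C^\infty$, for which null controllability fails for every time and every viscosity. In dimension two we also find the minimal time, when the velocity profile $a$ is bounded and holomorphic in a wide enough complex strip and the length of the domain avoids a countable set. It is the largest exit time of the holomorphic flow $Z'=ia(Z)$.
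\end{abstract}

\tableofcontents

\section*{Introduction}

\paragraph{Artificial advection-diffusion in a shear flow}

Let $\Omega:=\R^{n-1}\times(-L,0)$, with sides $\Gamma_0:=\{x_n=0\}$ and $\Gamma_1:=\{x_n=-L\}$. Halpern \cite{H} designed artificial boundary conditions for computing in $\Omega$ a scalar carried by the uniform flow $e_n$ with a small viscosity $\e$. Cornilleau and Guerrero \cite{CG1} began the study of the boundary control of this truncated problem, motivated by the flow far from a body. Such a flow is only approximately uniform, since it contains a wake. We ask whether controllability survives when $e_n$ is replaced by a shear flow $a(x_1)e_n$, with $n\ge2$.

We call \emph{profile} a bounded smooth function $a:\R\to\R$ such that $a_0:=\inf a>0$. Let $\Gamma_c$ be one of the two sides and let $\Gamma_f$, the free side, be the other one. The control system is
\[
(S_v)\quad\left\{\begin{array}{ll}
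u_t+a\,\partial_{x_n}u-\e\Delta u=0&\text{in }(0,T)\times\Omega,\\
\e(a^{-1}u_t+\partial_\nu u)+a\,u1_{\Gamma_1}=v1_{\Gamma_c}&\text{on }(0,T)\times\partial\Omega,\\
u(0,\cdot)=u_0.
\end{array}\right.
\]
These are Halpern's conditions written with the local velocity. In particular, the homogeneous outflow condition is the limit equation $u_t+a\,\partial_{x_n}u=0$. For $a\equiv1$ we recover the system of \cite{CG1}. Null controllability at time $T$, with $v\in L^2((0,T)\times\Gamma_c)$, is equivalent (see \cite{DR}) to the inequality
\begin{equation}\label{OI}
\|\varphi(T)\|_X\le C\|\varphi\|_{L^2((0,T)\times\Gamma_c)}\qquad\forall\varphi_0\in X.
\end{equation}
Here $X$ is the state space defined below and $\varphi$ solves the adjoint system, which we write forward in time:
\[
(S')\quad\left\{\begin{array}{ll}
\varphi_t-a\,\partial_{x_n}\varphi-\e\Delta\varphi=0&\text{in }(0,T)\times\Omega,\\
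\e(a^{-1}\varphi_t+\partial_\nu\varphi)+a\,\varphi1_{\Gamma_0}=0&\text{on }(0,T)\times\partial\Omega,\\
\varphi(0,\cdot)=\varphi_0.
\end{array}\right.
\]

For the uniform flow and $n=1$, it is proved in \cite{CG1} that \eqref{OI} holds for all $T$, with a constant $O(e^{-k/\e})$ when $T/L$ is large. Higher dimensions are left open there, with the comment that Carleman estimates seem hard to use. The bound for large $T/L$ was extended to every $n$ in \cite{CG2} by a tangential Fourier transform, and that paper conjectures that null controllability fails for small $T$ and $\e$.

With Dirichlet conditions, the corresponding problem goes back to \cite{CoG}, and its exact one-dimensional thresholds were recently found in \cite{KL}. In that setting the exponentially small cost persists for variable flows which flush the domain \cite{GL}. With dynamic boundary conditions, the multidimensional Carleman estimate of \cite{MMS} needs a surface diffusion, which $(S_v)$ does not have. We know of no earlier result on $(S_v)$ for nonconstant $a$.

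\paragraph{Main results}

Let $X$ be the completion of $\mathcal C_c^\infty(\overline\Omega)$ for the norm
\[
\|u\|_X^2:=\int_\Omega|u|^2+\e\int_{\partial\Omega}a^{-1}|u|^2 ,
\]
so that $X=L^2(\Omega)\times L^2(\partial\Omega)$. The cost $C_{obs}(T,\e)\le+\infty$ is the best constant in \eqref{OI}.

Put $\Pi_\ell:=\{z\in\C:|\Im z|<\ell\}$. We write $a\in\mathcal H_\ell$ if the profile $a$ extends to a bounded holomorphic function on $\Pi_{\ell'}$ for some $\ell'>\ell$. The \emph{complex characteristic} from $y\in\R$ is the solution of
\[
Z_y'(s)=i\,a(Z_y(s)),\qquad Z_y(0)=y .
\]
With the convention $\inf\emptyset=+\infty$, we define
\[
\tau_\ell(y):=\inf\{s>0:\Im Z_y(s)=\ell\},\qquad T_a(\ell):=\sup_{y\in\R}\tau_\ell(y).
\]
The function $T_a$ is nondecreasing, and $T_a(L^+)$ denotes its right limit at $L$. All our statements hold for both choices of $\Gamma_c$.

\begin{theorem}\label{main}\leavevmode
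\begin{itemize}
\item[(i)] Let $n\ge2$, $0<\ell\le L$ and $a\in\mathcal H_\ell$. If $T<T_a(\ell)$, then $(S_v)$ is not null controllable at time $T$, for any $\e>0$.
\item[(ii)] Let $n=2$, $a\in\mathcal H_L$ and $T>T_a(L^+)$. Then $(S_v)$ is null controllable at time $T$ for every $\e>0$, and there is $C>0$ such that $C_{obs}(T,\e)\le e^{C/\e}$ for $\e\in(0,1)$. If moreover $T$ is large enough, there is $k>0$ such that
\[
C_{obs}(T,\e)\le e^{-k/\e}\qquad\forall\e\in(0,1).
\]
\end{itemize}
\end{theorem}

\begin{remark}
By monotonicity, $T_a(L^+)=T_a(L)$ for all but countably many of the lengths $L$ such that $a\in\mathcal H_L$. For these lengths and $n=2$, the minimal time of null controllability is exactly $T_a(L)$, and there is a dichotomy. Either $T_a(L)<\infty$ and the cost is exponentially small in large time, or $T_a(L)=\infty$ and the cost is always infinite. For $a\equiv1$ we have $T_a(L)=L$, so (i) contains the conjecture of \cite{CG2}.
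\end{remark}

A characteristic can be attracted by a complex zero of $a$, and then $T_a$ is infinite. This already happens for a Gaussian wake and for a sinusoidal ripple.

\begin{corollary}\label{wake}
Let $0<\delta<1$, $d>0$, and
\[
a(y)=1-\delta e^{-y^2/d^2}\qquad\text{or}\qquad a(y)=1-\delta\cos(y/d).
\]
\begin{itemize}
\item Let $n\ge2$ and $a(iL)\le0$, that is, $\delta e^{L^2/d^2}\ge1$ or $\delta\cosh(L/d)\ge1$ respectively. Then $(S_v)$ is not null controllable, for any $T>0$ and any $\e>0$.
\item Let $n=2$ and $a(iL)>0$. Then, for every $\e>0$, the minimal time of null controllability is
\[
\int_0^L\frac{dx}{1-\delta e^{x^2/d^2}}\qquad\text{or}\qquad\int_0^L\frac{dx}{1-\delta\cosh(x/d)}\qquad\text{respectively.}
\]
\end{itemize}
\end{corollary}

\begin{remark}
For the wake with $\delta=e^{-L^2/d^2}$ and $d\to0$, the function $a-1$ and all its derivatives tend to zero uniformly. Hence the theorem of \cite{CG2} cannot be proved by any argument which is stable under $\mathcal C^\infty$-small changes of the coefficients of $(S_v)$. This accounts for the difficulty noted in \cite{CG1}. The failure does not come from a lack of flushing: every particle leaves $\Omega$ within time $L/a_0$, and free solutions are exponentially small in $1/\e$ for large $T$ (Proposition~\ref{dissi}). It comes from the coefficient $a^{-1}$ in the condition on the free side.
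\end{remark}

In two natural classes of profiles, failure at all times is the rule.

\begin{proposition}\label{typical}
Let $\mathcal F$ be the set of $2\pi$-periodic profiles, with the $\mathcal C^\infty$ topology.
\begin{itemize}
\item If $a\in\mathcal F$ is a nonconstant trigonometric polynomial, there is $L_0$ such that $(S_v)$ is not null controllable, for any $n\ge2$, $L\ge L_0$ and $T,\e>0$.
\item For all $a$ in a dense $G_\delta$ subset of $\mathcal F$, $(S_v)$ is not null controllable, for any $n\ge2$ and $L,T,\e>0$.
\end{itemize}
\end{proposition}

Complex characteristics appear for the following heuristic reason. Let $x$ be the distance to $\Gamma_f$ and $z=x_1+ix$. A boundary wave of high frequency is nearly harmonic, and essentially obeys $\varphi_t=a\varphi_x$ on $\Gamma_f$. If it is holomorphic in $z$, this condition extends into the domain as the transport equation $\varphi_t=ia(z)\varphi_z$.

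Holomorphic superpositions of modes were used to disprove observability by Koenig \cite{K} and by Duprez and Koenig \cite{DK}, for the half-heat and Grushin equations. Our proof of (i) follows that idea. The closest result we know without separation of variables is due to Boulard, Hayat and Tr\'elat \cite{BHT}. They express through a complex phase the minimal time for heat equations on almost-Riemannian surfaces, when the unobserved collar is thin enough. Here $L$ is not assumed small, and the phase $\int dz/a$ may be singular inside the domain. For (ii) we build a Green function which is entire in the Laplace variable, by spreading image sources along a reflected characteristic. This adapts the classical line of images for a Robin condition. Both constructions use the complex form of planar elliptic equations, as in Vekua \cite{V} and Lewy \cite{Le}.

Section 1 sets up the systems and derives Corollary~\ref{wake} from Theorem~\ref{main}. Section 2 contains the two constructions, and Section 3 proves Theorem~\ref{main}. Proposition~\ref{typical} is proved in the appendix.

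\medskip
\noindent\textbf{Notations:} We fix an arbitrary $\e_0\ge1$ and take $0<\e\le\e_0$. The letters $C,c$ denote positive constants which may change from line to line, and $A\lesssim B$ stands for $A\le CB$. Unless otherwise stated, they may depend on $a,\ell,L,T,\e_0$, but not on $\e$ or on the parameters $\lambda$ and $y_0$ introduced below. We put $r_\pm:=\max(\pm r,0)$. Functions are complex valued.

\section{Well-posedness and first reductions}

\subsection{Homogeneous problems}

On $H^1(\Omega)\subset X$, consider the form
\[
\bb(u,\phi):=\e\int_\Omega\nabla u\cdot\nabla\bar\phi+\int_\Omega a\,\partial_{x_n}u\,\bar\phi+\int_{\Gamma_1}a\,u\bar\phi .
\]
It satisfies
\begin{equation}\label{range}
\Re\bb(u,u)=\e\int_\Omega|\nabla u|^2+\frac12\int_{\partial\Omega}a|u|^2,\qquad
|\Im\bb(u,u)|\le\Re\bb(u,u)+\frac{\|a\|_\infty^2}{4\e}\|u\|_X^2 .
\end{equation}
So it is densely defined, closed, accretive and sectorial. The operator $\A$ given by $\langle-\A u,\phi\rangle_X=\bb(u,\phi)$ and its adjoint therefore generate analytic contraction semigroups on $X$. System $(S_v)$ reads $u_t=\A u+(0,\e^{-1}av1_{\Gamma_c})$, with a bounded control operator. The solution of $(S')$ is $\varphi(t)=e^{t\A^*}\varphi_0$, and for $t>0$
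\begin{equation}\label{weak}
\langle\phi,\varphi_t\rangle_X+\bb(\phi,\varphi)=0\qquad\forall\phi\in H^1(\Omega).
\end{equation}

From now on $y:=x_1$, and $x\in[0,L]$ is the distance to $\Gamma_f$. For $\sigma=\pm1$ and $U=U(y,x)$, let
\[
P_\sigma(\lambda)U:=\lambda U+\sigma aU_x-\e(U_{xx}+U_{yy}),\qquad
B_\sigma(\lambda)U:=\Big(\frac\lambda aU-U_x+\frac{1+\sigma}{2\e}aU\Big)\Big|_{x=0}.
\]
When $n=2$, the equation and the condition on $\Gamma_f$ are $P_\sigma(\partial_t)U=0$ and $B_\sigma(\partial_t)U=0$, for both systems. The sign for $(S_v)$ is $\sigma=1$ if $\Gamma_f=\Gamma_1$ and $\sigma=-1$ if $\Gamma_f=\Gamma_0$. The sign for $(S')$ is the opposite one.

\subsection{Nonhomogeneous adjoint problems}

\begin{lemma}\label{crit}
Let $n\ge2$ and let $\sigma$ be the sign for $(S')$. If $(S_v)$ is null controllable at time $T$, there is a constant $C_*$, depending on $\e$, such that
\begin{equation}\label{star}
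\|\psi(T,\cdot,0)\|_{L^2(\R)}\le C_*\big(\|P_\sigma(\partial_t)\psi\|_{L^2}+\|B_\sigma(\partial_t)\psi\|_{L^2}\big)
\end{equation}
for all $\psi=\psi(t,y,x)\in\mathcal C_c^\infty([0,T]\times\R\times[0,L))$.
\end{lemma}

\begin{proof}
Let first $n=2$. By Green's formula, $\psi_t=\A^*\psi+F$ with $F=(P_\sigma(\partial_t)\psi,\,1_{\Gamma_f}aB_\sigma(\partial_t)\psi)$. By Duhamel's formula, $\varphi(t):=e^{t\A^*}\psi(0)$ satisfies
\[
\|\varphi(t)-\psi(t)\|_X\le\|F\|_{L^1((0,T),X)}\qquad(0\le t\le T).
\]
Since $\psi=0$ on $\Gamma_c$, this bounds the right-hand side of \eqref{OI}. It therefore bounds $\|\varphi(T)\|_X$, and then $\|\psi(T)\|_X$.

If $n\ge3$, we apply the same argument to $\psi\,R^{1-n/2}\zeta(x_2/R,\dots,x_{n-1}/R)$, where $\zeta\in\mathcal C_c^\infty(\R^{n-2})$ has unit $L^2$ norm. The additional term in $F$ is $O(R^{-2})$, and we let $R\to\infty$.
\end{proof}

\subsection{Complex characteristics and proof of Corollary \ref{wake}}

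Given $a\in\mathcal H_\ell$, we fix a strip $\Pi=\Pi_{\ell'}$, $\ell'>\ell$, on which $a$ and $a'$ are bounded, and we put $K:=1+\sup_\Pi|a|$. There is $x_*\in(0,\ell)$ such that $\Re a\ge a_0/2$ on $\overline{\Pi}_{x_*}$. Since $(\Im Z_y)'=\Re a(Z_y)$ and $a(\bar z)=\overline{a(z)}$, we have
\begin{equation}\label{char}
Z_y(-s)=\overline{Z_y(s)},\qquad\Im Z_y(s)\ge\min(a_0s/2,\,x_*)\qquad(s\ge0),
\end{equation}
as long as $Z_y$ stays in $\Pi$. In particular a characteristic meets $\R$ only once, and so it never passes twice through the same point.

\begin{proof}[Proof of Corollary \ref{wake}]
Both profiles belong to every $\mathcal H_\ell$. The function $x\mapsto a(ix)$ is real and decreasing on $[0,\infty)$, and $\Re a(y+ix)\ge a(ix)$. Thus $(\Im Z_y)'\ge a(i\Im Z_y)$, with equality for $Z_0$, which stays on the imaginary axis.

If $a(iL)>0$, this gives $T_a(\ell)=\int_0^\ell dx/a(ix)$ for $\ell$ near $L$, which is continuous in $\ell$. If $a(iL)\le0$, then $a(ix_0)=0$ for some $x_0\in(0,L]$. The characteristic $Z_0$ never reaches this equilibrium, so $T_a(L)=\infty$. In both cases Theorem~\ref{main} gives the result.
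\end{proof}

\section{Holomorphic solutions in dimension 2}

In this section $a\in\mathcal H_\ell$, $\sigma=\pm1$, $\lambda\in\C$, and
\[
\Lambda:=\e^{-1}+(|\lambda|/\e)^{1/2}.
\]

\subsection{The Cauchy and Goursat problems}

Put $z=y+ix$ and $w=y-ix$, so that $\partial_x=i(\partial_z-\partial_w)$ and $\Delta=4\partial_z\partial_w$. We regard $z$ and $w$ as independent variables in $\Pi$, and we define
\[
\alpha:=\frac{i\sigma}{4\e}\,a\Big(\frac{z+w}2\Big),\qquad m:=\int_z^w\alpha(z,w')\,dw',\qquad h(z):=\lambda+\frac{a(z)^2}{2\e},
\]
\[
\beta:=2\alpha(z,z)-2\alpha(z,w),\qquad\gamma:=\frac\lambda{4\e}-\alpha^2-\alpha_z,\qquad\mathcal PV:=V_{zw}-\beta V_w-\gamma V .
\]
The \emph{Cauchy data} of a holomorphic function $V(z,w)$ are $p(z):=V(z,z)$ and $q(z):=V_w(z,z)$. Using $m_w=\alpha$ and $m_z=\alpha-2\alpha(z,z)$, we find that $U(y,x):=(e^mV)(z,\bar z)$ satisfies
\begin{equation}\label{gauge}
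P_\sigma(\lambda)U=-4\e\,e^m\,\mathcal PV,\qquad B_\sigma(\lambda)U=\frac{hp}a-i(p'-2q).
\end{equation}
On $\Pi^2$ we have $|\alpha|+|\beta|\lesssim\e^{-1}$ and $|\gamma-\lambda/4\e|\lesssim\e^{-2}$. In particular $|\gamma|+|h|\lesssim\Lambda^2$.

\begin{lemma}\label{cauchy}
Let $D\subset\Pi$ be open and convex, let $F$ be holomorphic on $D^2$, and let $p,q$ be holomorphic on $D$. There is a unique holomorphic $V$ on $D^2$ with $\mathcal PV=F$ and Cauchy data $(p,q)$. If $D$ and the data are bounded, then
\[
\sup|V|\lesssim e^{C\Lambda\operatorname{diam}D}\big(\sup|F|+\sup|p|+\sup|q|\big).
\]
\end{lemma}

\begin{proof}
By exhaustion, it is enough to treat bounded $D$, bounded data and bounded $Q:=V_w$. The problem is equivalent to
\[
V=p(z)+\int_z^wQ(z,w')\,dw',\qquad Q=q(w)+\int_w^z(\beta Q+\gamma V+F)(z',w)\,dz'.
\]
For the norm $\sup e^{-\kappa|z-w|}|\cdot|$, each of the two integrations has norm at most $1/\kappa$. The resulting affine map in $Q$ has Lipschitz constant at most $\sup|\beta|/\kappa+\sup|\gamma|/\kappa^2$. This is at most $1/2$ for $\kappa=C\Lambda$, and the lemma follows.
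\end{proof}

Next let $\Sigma\subset\C$ be bounded, open and convex, let $s_0\in\Sigma$, and let $Z:\Sigma\to\Pi$ be holomorphic with $Z'=ia(Z)$. For a function $J(s,w)$ on $\Sigma\times\Pi$, we put $j(s):=J(s,Z(s))$ and consider the equations
\begin{equation}\label{G}
J_{sw}=Z'\big(\beta(Z,w)J_w+\gamma(Z,w)J\big),\qquad j'=h(Z)j+2Z'J_w(s,Z).
\end{equation}
They express that $V(Z(s),w):=J(s,w)$ makes both right-hand sides of \eqref{gauge} vanish. The important feature of the next estimate is that, apart from one explicit term, its exponent grows only like $|\lambda|^{1/2}$.

\begin{lemma}\label{goursat}
Let $|\theta|\le K/\e$. There is a holomorphic solution $J=J(s,w;\lambda)$ of \eqref{G}, entire in $\lambda$, such that $J(s_0,w)=e^{\theta(w-Z(s_0))}$ and
\begin{equation}\label{Jbound}
|J|+|J_w|\le\exp\Big(\big(\Re\lambda(s-s_0)\big)_++C\Lambda\big(1+|s-s_0|+|w-Z(s)|\big)\Big).
\end{equation}
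If $\theta=Z'(s_0)/4\e$, then for $\mu\ge0$ and $s\in\Sigma':=\{s\in\Sigma:\Re(s_0-s)\ge|s-s_0|/2\}$,
\begin{equation}\label{Jasym}
\big|e^{\mu(s-s_0)}j(s;-\mu)-1\big|\le\frac{C_{\e,\Sigma}}{1+\mu}.
\end{equation}
\end{lemma}

\begin{proof}
All integrals are taken along segments, and $\beta,\gamma$ are evaluated at $(Z(s),w)$. Let
\[
\mathcal IF:=\int_{s_0}^sF(r,w)\,dr,\qquad
\mathcal JQ:=2\int_{s_0}^se^{\int_r^sh(Z)}Z'(r)Q(r,Z(r))\,dr+\int_{Z(s)}^wQ(s,w')\,dw' .
\]
With $Q=J_w$, the problem is equivalent to
\begin{equation}\label{fix}
J=e^{\int_{s_0}^sh(Z)}+\mathcal JQ,\qquad Q=\theta e^{\theta(w-Z(s_0))}+\mathcal I\big(Z'\beta Q+Z'\gamma J\big).
\end{equation}
For $\kappa\ge K/\e$ we use the norm $\|Q\|:=\sup|Q|/W$, where
\[
W(s,w):=\exp\Big(\big(\Re\lambda(s-s_0)\big)_++\kappa K|s-s_0|+\kappa|w-Z(s)|\Big).
\]
For $r\in[s_0,s]$ we have $|Z(s)-Z(r)|\le(K-1)|s-r|$ and $|h-\lambda|\le\kappa K/2$. Therefore
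\begin{equation}\label{W}
\begin{aligned}
W(r,w)&\le W(s,w)\,e^{-(\Re\lambda(s-r))_+-\kappa|s-r|},\\
\big|e^{\int_r^sh(Z)}\big|\,W(r,Z(r))&\le W(s,w)\,e^{-\kappa K|s-r|/2}.
\end{aligned}
\end{equation}
It follows that $\|\mathcal I\|\le1/\kappa$, that $\|\mathcal J\|\le5/\kappa$, and that the two exponentials in \eqref{fix} have norm at most $1$. The linear part of the fixed point problem for $Q$ is
\[
\mathcal KQ:=\mathcal I(Z'\beta Q+Z'\gamma\mathcal JQ),
\]
and $\|\mathcal K\|\le1/2$ for $\kappa=C\Lambda$. The Neumann series gives a solution with $\|Q\|\lesssim\Lambda$ and $\|J\|\lesssim1$, which proves \eqref{Jbound}. Its terms are entire in $\lambda$ and it converges locally uniformly, so $J$ is entire in $\lambda$.

To prove \eqref{Jasym}, we compare $J$ with
\[
J^0:=e^{\lambda(s-s_0)}A,\qquad A:=\exp\Big(\frac{Z'(s)(w-Z(s))}{4\e}\Big).
\]
This function has the same value as $J$ at $s=s_0$. It satisfies the second equation of \eqref{G}, because $Z'^2=-a(Z)^2$. In the first equation the terms proportional to $\lambda$ cancel, and the remainder is
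\[
E:=e^{\lambda(s-s_0)}\big(A_{sw}-Z'\beta A_w+Z'(\alpha^2+\alpha_z)A\big).
\]
We have $\|E\|\le C_\e$ for every $\lambda$ and every $\kappa\ge K/\e$. Subtracting the integral equations gives
\[
J-J^0=-\mathcal J\sum_{l\ge0}\mathcal K^l\,\mathcal IE .
\]
Now take $\lambda=-\mu$ and restrict all norms to $\Sigma'\times\Pi$. This is allowed since $\Sigma'$ is star-shaped with respect to $s_0$. There, \eqref{W} gives the better bound $\|\mathcal I\|\le(\kappa+\mu/2)^{-1}$, so
\[
\|\mathcal K\|\lesssim\frac1{\kappa+\mu/2}\Big(\frac1\e+\frac\mu{\kappa\e}+\frac1{\kappa\e^2}\Big).
\]
Thus $\|\mathcal K\|\le1/2$ already for $\kappa=C/\e$, which does not depend on $\mu$. For this $\kappa$ we get $\|J-J^0\|\le C_\e/(1+\mu)$. Taking $w=Z(s)$ yields \eqref{Jasym}.
\end{proof}

\subsection{Solutions concentrated along a characteristic}

\begin{proposition}\label{conc}
Let $T<T_a(\ell)$ and fix $\e$. There are functions $\psi_N\in\mathcal C_c^\infty([0,T]\times\R\times[0,\ell))$ such that $P_\sigma(\partial_t)\psi_N$ and $B_\sigma(\partial_t)\psi_N$ are bounded in $L^2$, while $\|\psi_N(T,\cdot,0)\|_{L^2(\R)}\to\infty$.
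\end{proposition}

\begin{proof}
In this proof, constants may depend on everything except $N$ and the running variables.

$\bullet$ \emph{Construction.} Choose $y_0$, $T_1$ and $s_0$ with $T<T_1<s_0<\tau_\ell(y_0)$, and let $Z=Z_{y_0}$. On $[0,s_0]$, $Z$ is injective and $Z'\ne0$. So $Z$ extends to a univalent map $\Sigma\to\Pi_\ell$, where $\Sigma$ is a thin open rectangle around $[0,s_0]$. On $\Sigma\cap i\R$ it solves a real differential equation and takes real values. On each horizontal section of $\Sigma$ it is therefore a characteristic. By \eqref{char}, $\Im Z(s)$ has the sign of $\Re s$.

Let $\vartheta\in\mathcal C_c^\infty(\Sigma)$ be equal to $1$ near $[0,s_0]$. The compact set $\operatorname{supp}\nabla\vartheta\cap\{\Re s\ge0\}$ has an open neighbourhood $\mathcal N$ which is relatively compact in $\Sigma\setminus(-\infty,s_0]$. On $\mathcal N$, the angle $\omega(s):=-\frac12\arg(s-T_1)$ satisfies $|\omega(s)|\le\omega_0$ for some $\omega_0<\pi/2$. Fix $b>1$ with $b\omega_0<\pi/2$.

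Let $J$ be given by Lemma~\ref{goursat} with $\theta=Z'(s_0)/4\e$. We superpose these solutions with a convergence factor of the kind used in Lindel\"of summation:
\[
\Phi_N(t,s,w):=\int_0^\infty e^{-\mu(t+s_0-T_1)}J(s,w;-\mu)\,e^{-N(\mu/N)^b}\,d\mu .
\]
By \eqref{Jbound}, $\Phi_N$ is holomorphic on $\C\times\Sigma\times\Pi$. For $z=y+ix=Z(s)$ with $x\ge0$, set
\[
\psi_N(t,y,x):=\vartheta(s)\,e^{m(z,\bar z)}\,\Phi_N(t,s,\bar z),
\]
and extend $\psi_N$ by zero.

$\bullet$ \emph{The remainders are bounded.} By \eqref{gauge} and \eqref{G}, $P_\sigma(\partial_t)\psi_N$ and $B_\sigma(\partial_t)\psi_N$ contain only terms in which $\vartheta$ is differentiated. By Cauchy's inequalities, it is enough to bound $\Phi_N$ for $t\in[0,T]$, $s\in\mathcal N$ and $w$ in a bounded subset of $\Pi$.

In the sector $|\arg\mu|\le\omega_0$ we have $\Re\mu^b\ge c|\mu|^b$. We may thus rotate the path to $\arg\mu=\omega(s)$, and the convergence factor has modulus at most $1$ there. By \eqref{Jbound}, the integrand is then at most
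\[
\exp\Big(-t\Re\mu-\min\big\{\Re\mu(s_0-T_1),\ \Re\mu(s-T_1)\big\}+C(1+|\mu|^{1/2})\Big).
\]
The two numbers in the minimum equal $|\mu|(s_0-T_1)\cos\omega(s)$ and $|\mu||s-T_1|\cos\omega(s)$. Both are at least $c|\mu|$, and hence $|\Phi_N|\le C$.

$\bullet$ \emph{The final value is large.} For small real $\xi$ we have $i\xi\in\Sigma'$, and \eqref{Jasym} gives
\[
\psi_N(T,Z(i\xi),0)=\int_0^\infty\Big(e^{-i\mu\xi}+O\Big(\frac1{1+\mu}\Big)\Big)e^{Nf(\mu/N)}\,d\mu,\qquad f(r):=(T_1-T)r-r^b .
\]
The function $f$ has a positive maximum, attained at a single point $r_0>0$. By Laplace's method, $I_N:=\int_0^\infty e^{Nf(\mu/N)}d\mu\ge e^{cN}$ for large $N$, and all but a fraction $o(1)$ of this mass lies in $r_0/2\le\mu/N\le2r_0$. Therefore $\psi_N(T,Z(i\xi),0)=I_N(1+o(1))$, uniformly for $|\xi|\le N^{-2}$. It follows that $\|\psi_N(T,\cdot,0)\|_{L^2}\ge c\,e^{cN}/N$ for large $N$.
\end{proof}

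\subsection{A Green function which is entire in $\lambda$}

Here we assume $\ell>L$ and $T_*:=T_a(\ell)<\infty$. The symbol $\E$ stands for any quantity of the form
\[
\E=\exp\big(T_*(\Re\lambda)_-+C\Lambda\big).
\]
The function below is subject to no condition at $x=L$. This freedom is what allows it to have no poles in $\lambda$.

\begin{proposition}\label{green}
For $y_0\in\R$, put $\rho:=|y+ix-y_0|$. There is a function $G=G_{\lambda,y_0}(y,x)$, smooth on $(\R\times[0,L])\setminus\{(y_0,0)\}$, entire in $\lambda$ and measurable in $y_0$, such that:
\begin{itemize}
\item[(a)] $P_\sigma(\lambda)G=0$, and $B_\sigma(\lambda)G=0$ for $y\ne y_0$;
\item[(b)] $|G|+|\nabla G|\le\E\,e^{-|y-y_0|}/\rho$;
\item[(c)] for fixed $\lambda$ and $\e$, $|G|+|\nabla(G+\pi^{-1}\log\rho)|=O(|\log\rho|)$ as $\rho\to0$.
\end{itemize}
\end{proposition}

\begin{proof}
Let $Z=Z_{y_0}$ and $\tau=\tau_\ell(y_0)\le T_*$. By \eqref{char}, the arc $\mathcal C:=Z([-\tau,0])$ joins the line $\Im z=-\ell$ to $y_0$, and it lies in the lower half-plane except for the point $y_0$. It is contained in the disc $|z-y_0|\le KT_*$.

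We apply Lemma~\ref{goursat} on a thin rectangle around $[-\tau,0]$, with $s_0=0$ and $\theta=0$. Thus $J(0,w)=1$. For $s\in[-\tau,0]$ and bounded $w-y_0$, the functions $J$ and $J_w$ are bounded by $\E$. So are $J_{sw}$ and $j'$, by \eqref{G}, and so is
\[
J_s=j'-Z'J_w(s,Z)+\int_Z^wJ_{sw}(s,w')\,dw'.
\]

$\bullet$ \emph{Cauchy integrals on $\mathcal C$.} For $z\in\Pi_\ell\setminus\mathcal C$, let
\[
\kk(\zeta):=\frac{e^{-\zeta^2}}\zeta,\qquad[f]:=\int_{-\tau}^0\kk(Z(s)-z)\,f\,ds .
\]
If $f$ does not depend on $z$, an integration by parts gives
\begin{equation}\label{ibp}
\partial_z[Z'f]=[f_s]-\kk(y_0-z)f(0)+\kk(Z(-\tau)-z)f(-\tau).
\end{equation}
Call a function of $(z,w)$ \emph{regular} if it extends holomorphically to $\Pi_\ell^2$ and, for each compact $\mathcal D\subset\Pi_\ell$, it is bounded by $\E$ on $(y_0+\mathcal D)^2$, with a constant $C$ depending on $\mathcal D$. Derivatives of regular functions are regular. We write $\equiv$ for equality modulo regular functions, and we use two rules.

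First, the last term of \eqref{ibp} is regular for $f=J$, $J_w$ or $j$, because $\Im Z(-\tau)=-\ell$. Second, suppose that $f(s,z,w)$ is holomorphic in $(z,w)\in\Pi^2$, is bounded by $\E$ for bounded $z-y_0$ and $w-y_0$, and vanishes at $z=Z(s)$. Then $[f]$ is regular, since the zero cancels the pole of $\kk$ and the quotient is bounded by the maximum principle. The second rule lets us exchange $Z(s)$ and $z$ in the arguments of $a,h,\beta,\gamma,J,J_w$ inside a bracket.

$\bullet$ \emph{Construction.} Define
\[
Y(z,w):=[Z'J(\cdot,w)],\qquad p:=ia\,[j],\qquad q:=\tfrac12\big(p'-h[j]+\kk(y_0-z)\big).
\]
Since $J_w(0,w)=0$, formulas \eqref{ibp} and \eqref{G} give
\[
Y_{zw}\equiv[J_{sw}]=\big[Z'\beta(Z,w)J_w+Z'\gamma(Z,w)J\big]\equiv\beta Y_w+\gamma Y ,
\]
that is, $\mathcal PY\equiv0$. Next, $p\equiv[Z'j]\equiv Y(z,z)$. Since $j(0)=1$, differentiating the first of these relations gives
\[
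p'+\kk(y_0-z)\equiv[j']=\big[h(Z)j+2Z'J_w(\cdot,Z)\big]\equiv h[j]+2Y_w(z,z).
\]
Thus $q\equiv Y_w(z,z)$.

By Lemma~\ref{cauchy}, there is a regular function $R$ with $\mathcal PR=\mathcal PY$ and Cauchy data $(Y(z,z)-p,\ Y_w(z,z)-q)$. Then $V:=Y-R$ solves $\mathcal PV=0$ on $(\Pi_\ell\setminus\mathcal C)\times\Pi_\ell$, with Cauchy data $(p,q)$. By \eqref{gauge}, the function $U_\lambda:=(e^mV)(z,\bar z)$ satisfies $P_\sigma(\lambda)U_\lambda=0$ and, for $y\ne y_0$,
\[
B_\sigma(\lambda)U_\lambda=ih[j]-i\big(h[j]-\kk(y_0-y)\big)=i\,\kk(y_0-y).
\]
The right-hand side is purely imaginary and independent of $\lambda$. Therefore
\[
G:=-\frac1{2\pi}\big(U_\lambda+\overline{U_{\bar\lambda}}\big)
\]
satisfies (a). The function $\tau_\ell$ is lower semicontinuous, and each step above is an integration, a differentiation or a locally uniformly convergent iteration. Hence $G$ is entire in $\lambda$ and measurable in $y_0$.

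$\bullet$ \emph{Estimates for $|y-y_0|\le KT_*+2$.} Let $0\le x\le L$ and $s\in[-\tau,0]$. By \eqref{char} and $\tau\le T_*$, we have $|Z(s)-z|\ge c|s|$. Also $|Z(s)-z|\ge\rho-K|s|$. Together these give $|Z(s)-z|\ge c(|s|+\rho)$. With \eqref{ibp} and $J(0,w)=1$, we obtain at the point $(z,\bar z)$
\[
|V|+|V_w|+\Big|V_z-\frac1{z-y_0}\Big|\le\E\,(1+|\log\rho|).
\]
Since $|m(z,\bar z)|\lesssim x/\e$ and $|m_z|+|m_w|\lesssim1/\e$, this proves (b) in this region. It also gives $\partial_zU_\lambda=(z-y_0)^{-1}+O(|\log\rho|)$ and $\partial_{\bar z}U_\lambda=O(|\log\rho|)$, from which (c) follows.

$\bullet$ \emph{Estimates for $|y-y_0|\ge KT_*+2$.} The rectangle
\[
D:=\{\zeta:|\Re\zeta-y|<1,\ |\Im\zeta|<(L+\ell)/2\}
\]
is at distance at least $1$ from $\mathcal C$. The Gaussian factor in $\kk$ gives $|p|+|q|\le\E e^{-2|y-y_0|}$ on $D$. On $D^2$, the function $V$ is holomorphic, so it is the solution of Lemma~\ref{cauchy} with $F=0$ and data $(p,q)$. Hence $|V|\le\E e^{-2|y-y_0|}$ on $D^2$. Cauchy's inequalities complete the proof of (b).
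\end{proof}

\section{Observability and control}

\subsection{Dissipation and observability estimates}

We begin with the weighted energy estimate of \cite{CG1}, which adapts to any profile.

\begin{proposition}\label{dissi}
For every profile and every $t\ge0$, $\ \|e^{t\A^*}\|\le\exp\big(\frac{a_0L}{4\e}-\frac{a_0^2t}{8\e}\big)$.
\end{proposition}

\begin{proof}
Let $r=a_0/2$ and $g=e^{rx_n/\e}$. An integration by parts shows that $\Re\bb(g\varphi,\varphi)$ equals
\[
\e\int_\Omega g|\nabla\varphi|^2+\frac r{2\e}\int_\Omega(a-r)g|\varphi|^2+\int_{\Gamma_0}\frac{a+r}2g|\varphi|^2+\int_{\Gamma_1}\frac{a-r}2g|\varphi|^2 .
\]
This is at least $\frac{a_0^2}{8\e}\|\sqrt g\,\varphi\|_X^2$, and by \eqref{weak} it equals $-\frac12\frac d{dt}\|\sqrt g\,\varphi\|_X^2$. We conclude with Gronwall's lemma and $e^{-rL/\e}\le g\le1$.
\end{proof}

The next lemma bounds a solution by its traces on both sides. We use the method of Lebeau and Robbiano \cite{LR} in the telescoping form of Miller \cite{M}.

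\begin{lemma}\label{two}
Let $n=2$ and $\eta>0$, and let $\psi(t)=e^{t\A^*}\psi_0$ with $\psi_0\in\mathcal D(\A^*)$. Then, with $C$ depending also on $\eta$,
\[
\|\psi(\eta)\|_X\le e^{C/\e}\sup_{0\le t\le\eta}\big(\|\psi(t)\|_{L^2(\partial\Omega)}+\|\psi_t(t)\|_{L^2(\partial\Omega)}\big).
\]
\end{lemma}

\begin{proof}
By homogeneity we may assume that the supremum is at most $1$ and prove $\|\psi(\eta)\|_{L^2(\Omega)}\le e^{C/\e}$. Let $\tilde\psi(t,y,\xi):=\int_{-L}^0e^{-i\xi x_2}\psi\,dx_2$. Testing \eqref{weak} with functions $\phi(y)e^{i\xi x_2}$ gives
\[
\tilde\psi_t-\e\tilde\psi_{yy}+(\e\xi^2-ia\xi)\tilde\psi=F,\qquad\|F(t,\cdot,\xi)\|_{L^2(\R)}\lesssim1+|\xi| ,
\]
where $F$ is made of the traces of $\psi$ and $\psi_t$. Since $a$ is real, the energy estimate gives, for $|\xi|\ge1$ and $0\le t<t'\le\eta$,
\[
\|\tilde\psi(t',\cdot,\xi)\|_{L^2}\le e^{-\e\xi^2(t'-t)}\|\tilde\psi(t,\cdot,\xi)\|_{L^2}+\frac C{\e|\xi|}.
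\]
Nazarov's inequality \cite{N} states that if $f\in L^2(\R)$ is supported in a set $E_1$, and if $E_1,E_2$ have finite measure, then $\|f\|_{L^2}\le Ce^{C|E_1||E_2|}\|\hat f\|_{L^2(\R\setminus E_2)}$ with an absolute constant $C$. We apply it for each $y$, with $E_1=[-L,0]$ and $E_2=[-R,R]$. For some $C_1\ge\max(1,\eta)$ and all $R\ge1$, we get
\[
\|\psi(t')\|_{L^2(\Omega)}\le e^{C_1R}\big(e^{-\e R^2(t'-t)}\|\psi(t)\|_{L^2(\Omega)}+\e^{-1}\big).
\]
Take $t_l:=2^{-l}\eta$ and $R_l:=2^{l+3}C_1/(\e\eta)$, so that $\e R_l^2(t_l-t_{l+1})=4C_1R_l$. Then
\[
e^{-3C_1R_l}\|\psi(t_l)\|_{L^2(\Omega)}\le e^{-3C_1R_{l+1}}\|\psi(t_{l+1})\|_{L^2(\Omega)}+\e^{-1}e^{-2C_1R_l}.
\]
Summing over $l\ge0$ gives $\|\psi(\eta)\|_{L^2(\Omega)}\lesssim\e^{-1}e^{3C_1R_0}$, as required.
\end{proof}

\begin{proposition}\label{obs}
Let $n=2$, $\ell>L$, $a\in\mathcal H_\ell$ and $T>T_*:=T_a(\ell)$. Then $C_{obs}(T,\e)\le e^{C/\e}$ for $0<\e\le\e_0$.
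\end{proposition}

\begin{proof}
Let $\eta:=(T-T_*)/3$. By density we may take $\varphi_0\in\mathcal D(\A^*)$. Put $\varphi(t)=e^{t\A^*}\varphi_0$ and $\mathcal O:=\|\varphi\|_{L^2((0,T)\times\Gamma_c)}$. We first estimate a time average of $\varphi$, and then remove the averaging.

$\bullet$ \emph{A stationary identity.} Let $G$ be given by Proposition~\ref{green}, with the sign $\sigma$ for $(S_v)$. On $\Gamma_c$, put $g:=\e(\lambda a^{-1}G+\partial_\nu G)+aG1_{\Gamma_1}$. For $\phi\in\mathcal C_c^\infty(\overline\Omega)$, we apply Green's formula outside the half-disc $\rho\le r$ and let $r\to0$. By (c), the outward normal derivative of $G$ on the half-circle is $(\pi r)^{-1}+O(|\log r|)$. With (a), we find
\[
\lambda\langle G,\phi\rangle_X+\bb(G,\phi)=\e\,\bar\phi(y_0,0)+\int_{\Gamma_c}g\bar\phi ,
\]
where all the integrals converge absolutely.

Let $f\in\mathcal C_c(\R)$, and set $\hat u(\lambda):=\int Gf(y_0)\,dy_0$ and $\hat v(\lambda):=\int gf(y_0)\,dy_0$. We have
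\[
\int_\R\frac{e^{-|y|}\,dy}{(x^2+y^2)^{1/2}}\lesssim1+|\log x|,
\]
and the right-hand side is in $L^2(0,L)$. So (b) and Young's inequality in $y$ give
\[
\|\hat u(\lambda)\|_{H^1(\Omega)}+\|\hat v(\lambda)\|_{L^2(\Gamma_c)}\le\E\|f\|_{L^2}.
\]
Both functions are entire with values in these spaces. By Fubini's theorem and density,
\begin{equation}\label{stat}
\lambda\langle\hat u,\phi\rangle_X+\bb(\hat u,\phi)=\e\int_{\Gamma_f}f\bar\phi+\int_{\Gamma_c}\hat v\bar\phi\qquad\forall\phi\in H^1(\Omega).
\end{equation}

$\bullet$ \emph{A multiplier.} As in the moment method \cite{FR}, we absorb the factor $e^{C\Lambda}$ with an entire function of small exponential type. Let $\eta_l$, $l\ge1$, be proportional to $l^{-3/2}$ with sum $\eta$. Put $N:=\lceil1/\e\rceil$, $\lambda_0:=1+\|a\|_\infty^2/4\e$, and
\[
M(\lambda):=\prod_{l\ge1}\mathsf e\Big(\frac{\eta_l(\lambda-\lambda_0)}N\Big)^N,\qquad\mathsf e(\zeta):=\frac{1-e^{-\zeta}}\zeta .
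\]
We have $|\mathsf e(\zeta)|\le e^{(\Re\zeta)_-}\min(1,2/|\zeta|)$, and $\eta_lr\ge2e$ for at least $cr^{2/3}-1$ indices $l$. Since $\lambda_0\lesssim N$,
\[
|M(\lambda)|\le\exp\big(\eta(\Re\lambda)_-+CN-cN|\lambda/N|^{2/3}\big).
\]
On the other hand $\Lambda\le N(1+|\lambda/N|^{1/2})$. Hence
\[
|M(\lambda)|\,\E\le\exp\big((T_*+\eta)(\Re\lambda)_-+C/\e-|\lambda|^{1/2}\big),
\]
and $|M|$ obeys the same bound with $T_*$ replaced by $0$.

By the Paley--Wiener theorem, $M$, $M\hat u$ and $M\hat v$ are the Laplace transforms of smooth functions $\chi$, $u$ and $v$ of $t\in\R$. The function $\chi$ is real and supported in $[0,\eta]$, while $u$ and $v$ are supported in $[0,T_*+\eta]$. The inversion formula gives
\[
|\chi|+|\chi'|\le e^{C/\e},\qquad\|v(t)\|_{L^2}+\|v'(t)\|_{L^2}\le e^{C/\e}\|f\|_{L^2},
\]
and \eqref{stat} becomes
\begin{equation}\label{evol}
\langle u'(r),\phi\rangle_X+\bb(u(r),\phi)=\e\chi(r)\int_{\Gamma_f}f\bar\phi+\int_{\Gamma_c}v(r)\bar\phi .
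\end{equation}

$\bullet$ \emph{Estimate of the average.} Let $\psi(t):=\int_0^\eta\chi(r)\varphi(t-r)\,dr$. For $t\ge\eta$, it takes values in $\mathcal D(\A^*)$ and solves $\psi_t=\A^*\psi$. Fix $t\in[T_*+\eta,T]$ and take $\phi=\varphi(t-r)$ in \eqref{evol}. By \eqref{weak}, the left-hand side is $\frac d{dr}\langle u(r),\varphi(t-r)\rangle_X$, whose integral over $(0,t)$ vanishes. Thus
\[
\e\int_{\Gamma_f}f\,\overline{\psi(t)}=-\int_0^t\int_{\Gamma_c}v(r)\,\overline{\varphi(t-r)}\,dr .
\]
As $f$ is arbitrary, $\|\psi(t)\|_{L^2(\Gamma_f)}\le e^{C/\e}\mathcal O$. The same argument with $(\chi',u',v')$ bounds $\psi_t(t)$ on $\Gamma_f$. On $\Gamma_c$, both bounds follow from the definition of $\psi$. Lemma~\ref{two}, applied on $[T_*+\eta,\,T_*+2\eta]$, now gives
\begin{equation}\label{psi}
\|\psi(T-\eta)\|_X\le e^{C/\e}\mathcal O .
\end{equation}

$\bullet$ \emph{Removing the average.} Let $\mathcal S:=\{\lambda_0-\zeta:|\Im\zeta|\le\Re\zeta\}$. By \eqref{range}, the numerical range of $\A^*$ lies in $\mathcal S-1$. So does its spectrum, and its resolvent has norm at most $\sqrt2$ on $\partial\mathcal S$. When $|\Im\zeta|\le\Re\zeta$, we have $\Re\zeta^2\ge0$, and therefore
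\[
|\mathsf e(-\zeta)|=|e^{\zeta/2}|\prod_{l\ge1}\Big|1+\frac{\zeta^2}{4\pi^2l^2}\Big|\ge1 .
\]
Hence $|M|\ge1$ on $\mathcal S$. The functions $f_1(\lambda):=e^{\eta\lambda}/M(\lambda)$ and $f_2(\lambda):=M(\lambda)e^{(T-\eta)\lambda}$ are holomorphic near $\mathcal S$ and decay exponentially on $\mathcal S$. In the functional calculus given by Cauchy integrals over $\partial\mathcal S$, we have
\[
f_2(\A^*)\varphi_0=\psi(T-\eta),\qquad f_1(\A^*)f_2(\A^*)=e^{T\A^*},
\]
\[
\|f_1(\A^*)\|\lesssim\int_{\partial\mathcal S}e^{\eta\Re\lambda}|d\lambda|\le e^{C/\e}.
\]
Together with \eqref{psi}, this proves $\|\varphi(T)\|_X\le e^{C/\e}\mathcal O$.
\end{proof}

\subsection{Proof of Theorem \ref{main}}

Under the assumptions of (i), the functions of Proposition~\ref{conc} are admissible in \eqref{star}, because $\ell\le L$. They show that no constant $C_*$ exists. By Lemma~\ref{crit}, $(S_v)$ is not null controllable at time $T$.

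Under the assumptions of (ii), choose $\ell>L$ such that $a\in\mathcal H_\ell$ and $T_a(\ell)<T$. Proposition~\ref{obs} gives $C_{obs}(T,\e)\le e^{C/\e}$ for $\e\le\e_0$. Since $\e_0$ is arbitrary, the cost is finite for every $\e>0$. For $T'>T$, Proposition~\ref{dissi} gives
\[
C_{obs}(T',\e)\le\|e^{(T'-T)\A^*}\|\,C_{obs}(T,\e)\le\exp\Big(\frac1\e\Big(C+\frac{a_0L}4-\frac{a_0^2(T'-T)}8\Big)\Big).
\]
The constant $C$ does not depend on $T'$, so the exponent is negative for large $T'$. \hfill$\square$

\section*{Conclusion and open problems}

In dimension two, for $a\in\mathcal H_L$ and outside a countable set of lengths, the large time results of \cite{CG1,CG2} extend to a shear flow exactly when its complex characteristics leave the strip within a bounded time. We have not decided null controllability for $T_a(L)\le T\le T_a(L^+)$, which is a single time except at the jumps of $T_a$. Nor have we computed the time from which the cost tends to zero with $\e$.

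For $n\ge3$ we prove only the lower bound. Waves which also oscillate in $x_2,\dots,x_{n-1}$ might make the minimal time larger than $T_a(L)$. It would also be interesting to know whether some nonanalytic profile gives a null controllable system.

\appendix
\section{On trapped characteristics}

We prove the two statements of Proposition~\ref{typical}.

\paragraph{Trigonometric polynomials}
By Theorem~\ref{main}(i), it is enough to find $\ell$ with $T_a(\ell)=\infty$. Suppose that $T_a(\ell)<\infty$, and write $Z_y(\tau_\ell(y))=Y(y)+i\ell$. An orbit meets $\R$ at most once, so $Y$ is injective modulo $2\pi$.

The trigonometric polynomial $\Re a(\cdot+i\ell)$ has positive mean, hence finitely many zeros in a period. Except for finitely many $y$ in a period, the first contact with the line $\Im z=\ell$ is therefore transversal, and $\tau_\ell$ and $Y$ are smooth near $y$. Since $\partial_yZ_y(s)=a(Z_y(s))/a(y)$, we get
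\[
Y'(y)=a(Y(y)+i\ell)\Big(\frac1{a(y)}+i\tau_\ell'(y)\Big),\qquad\text{so}\qquad\frac1{a(y)}\le\frac{|Y'(y)|}{|a(Y(y)+i\ell)|}.
\]
Integrating and using injectivity,
\[
\int_0^{2\pi}\frac{dy}{a(y)}\le\int_0^{2\pi}\frac{dY}{|a(Y+i\ell)|}.
\]
As $a$ is not constant, the right-hand side tends to $0$ when $\ell\to\infty$. Hence $T_a(\ell)=\infty$ for large $\ell$. \hfill$\square$

\paragraph{Generic profiles}
We first show that a small ripple creates a trapped characteristic as close to the real axis as we wish.

\begin{lemma}\label{dense}
Let $a_*\in\mathcal F$ be a trigonometric polynomial, and let $\ell>0$ be so small that $\Re a_*>|\Im a_*|$ on $\overline\Pi_\ell$. For large integers $k$, the profile
\[
a_k(y):=a_*(y)\Big(1-\frac{\cos ky}{\cosh(k\ell/2)}\Big)
\]
satisfies $T_{a_k}(\ell)=\infty$.
\end{lemma}

\begin{proof}
Let $r:=e^{-k\ell/2}$. Along a solution of $Z'=ia_k(Z)$, put $E:=e^{ikZ}$ and $W:=(E-r)/(1-rE)$. Then
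\[
\frac{a_k(Z)}{a_*(Z)}=\frac{(E-r)(1-rE)}{(1+r^2)E},\qquad W'=-k\,\frac{1-r^2}{1+r^2}\,a_*(Z)\,W,\qquad E=\frac{W+r}{1+rW}.
\]
The condition $\Im Z\ge0$ is equivalent to $|W|\le1$, with equality on the real axis.

Start at a point where $W=r/2$, and follow the solution in both directions of time as long as $0\le\Im Z\le\ell$. Then $\log|W|$ decreases at a rate bounded from below, and $|\arg W|\le|\log(2|W|/r)|$. This implies $|W+r|\ge r/2$. Indeed, this is clear unless $r/2<|W|<3r/2$, and in that case $|\arg W|\le\log3<\pi/2$. Hence $|E|\ge r/4$, that is,
\[
\Im Z\le\frac\ell2+\frac{\log4}k<\ell
\]
for large $k$. So the solution never reaches the line $\Im z=\ell$. Backward in time it reaches $|W|=1$, which is the real axis. Forward in time it stays in $0<\Im z<\ell$ for ever.
\end{proof}

For $N\ge1$, let $\mathcal U_N$ be the set of $a\in\mathcal F$ with the following property. For each $\sigma=\pm1$ and each $\e\in[1/N,N]$, some $\psi\in\mathcal C_c^\infty([0,N]\times\R\times[0,1/N))$ violates \eqref{star} with $T=C_*=N$.

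For fixed $\psi$, the right-hand side of \eqref{star} is continuous in $(a,\e)$. By compactness of $[1/N,N]$, the set $\mathcal U_N$ is open. By Proposition~\ref{conc}, it contains the profiles $a_k$ of Lemma~\ref{dense} whenever $\ell\le1/N$ and $k$ is large. Since $a_k\to a_*$ in $\mathcal C^\infty$, it is dense. By Baire's theorem, $\mathcal U:=\bigcap_N\mathcal U_N$ is a dense $G_\delta$ subset of $\mathcal F$.

Suppose that $a\in\mathcal U$ and that $(S_v)$ is null controllable for some $n\ge2$, $L$, $T$ and $\e$. Then \eqref{star} holds at time $T$, by Lemma~\ref{crit}. By translation in time, it holds at all larger times with the same $C_*$. This contradicts $a\in\mathcal U_N$ as soon as $N\ge\max(T,C_*,\e,1/\e,1/L)$. \hfill$\square$

\end{document}
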